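# On the Optimal Storage Capacity of Neural Networks with Semantically Correlated Patterns

Claude

*Autonomous unpublished manuscript*

Keywords: Hopfield model, storage capacity, correlated patterns, local learning rules, Markov chains, convex minorant

AMS Subject Classification: 82C32 (Primary), 60K35, 60D05 (Secondary)

**Abstract**

We determine how many semantically correlated patterns a network of $N$ binary neurons, with weights that need not be symmetric, can store as fixed points. The histories of the neurons are independent samples of a stationary, sign-symmetric, exponentially mixing source with non-degenerate conditional probabilities. With unrestricted weights the capacity is asymptotic to $N/\delta$. If each weight may depend only on the histories of its own two neurons, it is asymptotic to $N/(4\kappa\log N)$. Both constants come from one quadratic program.

For a two-state Markov chain, any nonzero correlation raises $1/\delta$ above the classical value 2. For strong correlation $1/\delta$ is asymptotic to the inverse entropy rate, so the network stores one nat per synapse. In contrast, $\kappa=1$ for all these chains, so local rules gain nothing from the correlation to leading order. For sources with longer memory, $\kappa$ can be arbitrarily small.

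## 1 Introduction

An associative memory in the sense of Hopfield [Ho82] consists of $N$ neurons with states $\pm1$ and of weights $J_{ij}$, $i\ne j$. Each neuron aligns with the weighted sum of the others. Patterns $\xi^1,\dots,\xi^M\in\{-1,1\}^N$ count as stored if they are fixed points of this dynamics. We call $\xi_i=(\xi_i^\mu)_{\mu\le M}$ the history of neuron $i$. A learning rule is *local* if $J_{ij}$ is a function of $\xi_i$ and $\xi_j$ alone. The standard example is Hebb's rule $J_{ij}=\xi_i\cdot\xi_j$.

For independent fair patterns, Hebb's rule stores $N/(4\log N)$ patterns simultaneously, and $N/(2\log N)$ if only a given pattern has to be stable [MPRV87], [Bo99]. The best unrestricted weights store $2N$ patterns [Co65], [Ga88].

The patterns are *semantically correlated* if different neurons are independent but each history is correlated in $\mu$. This is a simple model for the frames of a film. Löwe [L98] took up the case of Markov histories in order to decide between two opinions. One holds that correlations can only increase the capacity, because correlated patterns carry less information. It draws on non-rigorous computations such as [Mo92], [TL93]. The other holds that correlations create cross-talk which destroys the memory.

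Löwe introduces general local weights but analyzes Hebb's rule, and later work on other kinds of correlation also treats Hebbian rules [LV05], [DI22], [St26]. The analysis of one rule cannot tell whether a network is able to exploit the redundancy of a film. We therefore optimize over all weights and over all local rules, allowing $J_{ij}\neq J_{ji}$. Under the assumptions (A1)–(A3) below we find both capacities.

For the Markov chain of [L98], the answer turns on locality.

* With unrestricted weights, every nonzero correlation increases the capacity. For strong correlation the capacity is asymptotic to $N$ divided by the entropy rate.
* With local weights, the optimal capacity is $N/(4\log N)$ at every strength of the correlation.

The second statement corrects Theorem 2.1 of [L98], according to which the capacity of Hebb's rule grows without bound (see Remark 4.1). It is particular to short memory. For suitable sources, local rules gain an arbitrarily large constant factor.

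The closest earlier work for unrestricted weights is the following. Capacities for correlated Gaussian inputs were computed by methods of statistical physics in [LSO95], [WSC23]. For Gaussian inputs a threshold of our type also follows from conic geometry [Go88], [St13], [ALMT14], and its universality is known for independent entries [OT18]. We need it for binary inputs that are dependent from pattern to pattern. Clopath, Nadal and Brunel [CNB12] found numerically that a perceptron with Markov inputs and outputs has a capacity which increases with the correlations and diverges. Theorem 2.2 proves a gain and its divergence in our model, and identifies the rate.

For local rules, [DW91] and [Pa92] optimize over rules that are additive in the patterns. We assume no additivity, regularity or moment bound. Iterative rules that use the total input of a neuron are sometimes also called local, but they are not local in the present sense.

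Section 2 gives the model and the theorems. Section 3 collects the lemmas, and Section 4 contains the proofs.

## 2 The Setup and the Main Results

The pattern $\xi^\nu$ is *stable* if
$$S_i^\nu:=\xi_i^\nu\sum_{j\ne i}J_{ij}\xi_j^\nu>0\qquad\text{for all } i.$$
A *local rule* is a choice $J_{ij}=F_{ij}(\xi_i,\xi_j)$. The real functions $F_{ij}$ are arbitrary. They may depend on $i,j,N,M$ and on the law of the patterns.

The sequences $(\xi_i^\mu)_{\mu\ge1}$, $i\in\mathbb N$, are independent copies of $(\sigma_\mu)_{\mu\ge1}$. The *source* $\sigma\in\{-1,1\}^{\mathbb Z}$ satisfies:

**(A1)** It is stationary, and $-\sigma$ has the same law as $\sigma$.

**(A2)** There are $C,c>0$ such that, for every finite $I\subset\mathbb Z$ and $t\ge 0$, the conditional law of $\sigma_I$ given the spins at distance more than $t$ from $I$ is almost surely within $C|I|e^{-ct}$ of its unconditional law in total variation.

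**(A3)** For some $p_0>0$, almost surely $P(\sigma_0=1\mid\sigma_k,\,k\ne0)\in[p_0,1-p_0]$.

Sign-symmetric stationary Markov chains of any finite order with positive transition probabilities are examples. By *the Markov source* we mean the first order chain of [L98], with $P(\sigma_1=\sigma_0)=p\in(0,1)$. Its correlation is $\rho=2p-1$, and its entropy rate is $H(p)=-p\log p-(1-p)\log(1-p)$.

Put $r(k)=E\sigma_0\sigma_k$ and $\Sigma=(r(\mu-\nu))_{\mu,\nu\le M}$. Products of vectors and inequalities between vectors are understood coordinatewise, and the scalar product is written with a dot. For $x\in\{-1,1\}^M$ and $b\in\mathbb R^M$ let
$$Q(x,b)=\min\{u^T\Sigma^{-1}u:\ xu\ge b\}=\max_{\lambda\ge0}\{2\lambda\cdot b-(\lambda x)^T\Sigma(\lambda x)\}.\tag{1}$$
The second equality is Lagrange duality. With $g\sim\mathcal N(0,\Sigma)$ independent of $\xi_1$, define
$$\delta=\lim_{M\to\infty}\frac1M\,EQ(\xi_1,-\xi_1g),\qquad \kappa=\lim_{M\to\infty}\frac1M\,EQ(\xi_1,1).\tag{2}$$
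The limits exist and are positive by Lemma 3.2. The choices $u=-g$ and $u=x$ show that both are at most 1. For independent patterns, $\delta=1/2$ and $\kappa=1$.

**Theorem 2.1** *Assume (A1)–(A3) and let $M/N\to\alpha\in(0,\infty)$.*

1. *If $\alpha<1/\delta$, then almost surely, for all large $N$, there are weights that make all patterns stable.*
2. *If $\alpha>1/\delta$, then almost surely, for all large $N$, there are no such weights.*

**Theorem 2.2** *For the Markov source put $\alpha_c(p)=1/\delta$.*

1. *$\alpha_c(p)>2$ for every $p\ne1/2$.*
2. *$\alpha_c(p)H(p)\to1$ as $p\to0$ or $p\to1$.*

The film has entropy about $NMH(p)$, and there are about $N^2$ weights. So part 2 says that a slowly changing film is stored at one nat per synapse. The corresponding value is $2\log2$ for independent fair patterns, and $1/2$ in Gardner's limit of sparse patterns [Ga88].

We turn to local weights. Let $u(x)$ be the minimizer in (1) for $b=1$, and consider the local rule
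$$J_{ij}=u(\xi_i)^T\Sigma^{-1}\xi_j.\tag{3}$$

**Theorem 2.3** *Assume (A1)–(A3) and let $\gamma>0$.*

1. *Let $M=\lfloor N/(\gamma\log N)\rfloor$ and use the rule (3). If $\gamma>4\kappa$, all patterns are stable with probability tending to one. If $\gamma>2\kappa$, then $\min_\nu P(\xi^\nu\text{ is stable})\to1$.*
2. *Let $\lfloor N/(\gamma\log N)\rfloor\le M=O(N)$ and use any local rule. Then*
$$\limsup_{N\to\infty} P(\text{all patterns are stable})<1\quad\text{if }\gamma<4\kappa,$$
$$\limsup_{N\to\infty}\frac1M\sum_{\nu=1}^M P(\xi^\nu\text{ is stable})<1\quad\text{if }\gamma<2\kappa.$$

**Theorem 2.4** *Assume (A1)–(A3), and let $(d(k))_{k\in\mathbb Z}$ be the convolution inverse of $(r(k))$.*

1. *We have $\kappa\le1$, with equality if and only if $\sum_{k\ne0}|d(k)|\le d(0)$.*
2. *For the Markov source $\kappa=1$ for every $p$, and part 1 of Theorem 2.3 also holds for the symmetric rule*
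$$J_{ij}=\xi_i^1\xi_j^1+\frac1{1-\rho^2}\sum_{\mu=2}^M(\xi_i^\mu-\rho\xi_i^{\mu-1})(\xi_j^\mu-\rho\xi_j^{\mu-1}).\tag{4}$$
3. *The infimum of $\kappa$ over all sources satisfying (A1)–(A3) is $0$.*

Rule (4) is Hebb's rule applied to the centered variables that serve as a technical device in [L98]. It is also the familiar pseudo-inverse rule, with the overlap matrix of the patterns replaced by its expectation.

## 3 Preliminaries

Throughout, $cN/\log N\le M\le CN$ and $R=\lceil\log^2N\rceil$. The constants $c,C>0$ do not depend on $N$ and may change from line to line. A quantity is *negligible* if it is $O(N^{-k})$ for every $k$. An event is negligible if its probability is. We write $Y\prec b$ if, for each $\varepsilon>0$, the event $|Y|>N^\varepsilon b$ is negligible. The Euclidean norm is $|\cdot|$, and $z$ is a copy of $\xi_1$.

**Lemma 3.1**

1. *The spectral density of $\sigma$ is bounded above and away from $0$. In particular $cI\le\Sigma\le CI$.*
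2. *$Ee^{y\cdot z}\le e^{C|y|^2}$ for all $y\in\mathbb R^M$.*
3. *If $|f_\mu|\le C$ and $f_\mu$ depends only on the spins within distance $2R$ of $\mu$, then $\sum_{\mu\le M}(f_\mu-Ef_\mu)\prec\sqrt N$.*
4. *$\sum_{a,b}|\mathrm{Cov}(z_\mu z_\nu,z_az_b)|\le CR^2$ for all $\mu,\nu$. Hence $\mathrm{Var}(z^TWz)\le CR^2M\|W\|^2$ for every matrix $W$.*

**Proof:** By (A2), $r$ decays exponentially, so the spectral density is smooth. By (A3), the error of the best linear interpolation of $\sigma_0$ from the other spins is positive. By Kolmogorov's interpolation formula, the reciprocal of the density is then integrable. A smooth nonnegative function with this property has no zero.

For 2 and 3, reveal the spins in order and apply Azuma's inequality. By (A2), the $\mu$-th martingale difference of $y\cdot z$ is at most $C\sum_{k\ge0}e^{-ck}|y_{\mu+k}|$ in modulus. The squares of these bounds sum to at most $C|y|^2$. In 3 the differences are at most $CR$.

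For 4, suppose that $a$ has distance more than $2R$ from $\{\mu,\nu\}$. Then either $\{a,b\}$ has distance more than $R$ from $\{\mu,\nu\}$, or $a$ has distance more than $R$ from $\{b,\mu,\nu\}$. In both cases the covariance is negligible by (A1) and (A2). The same holds with $a$ and $b$ exchanged, and only $O(R^2)$ pairs remain. For the variance, use $2|W_{\mu\nu}W_{ab}|\le W_{\mu\nu}^2+W_{ab}^2$. □

Next we identify the limits (2). Extend $g$ to a stationary Gaussian sequence independent of $\sigma$, and let $\tau$ be the shift of $(\sigma,g)$. On the square integrable functions of $(\sigma,g)$ define
$$A\lambda=\sigma_0\sum_kr(k)\,\sigma_k\,\lambda\circ\tau^k.$$
By Lemma 3.1 and the spectral theorem for the shift, $A$ is self-adjoint with $c\le A\le C$. For $t,s\ge0$ and $b=t-s\sigma_0g_0$, put
$$D(t,s)=\max_{\lambda\ge0}\{2\langle\lambda,b\rangle-\langle\lambda,A\lambda\rangle\}.\tag{5}$$
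This function is continuous. It is positive for $(t,s)\ne(0,0)$, as one sees by testing with a small multiple of $b_+$.

**Lemma 3.2** *For every $\varepsilon>0$, outside a negligible set of histories $x$,*
$$|E_gQ(x,t-sxg)-D(t,s)M|\le\varepsilon M.$$
*In particular $\delta=D(0,1)$ and $\kappa=D(1,0)$.*

**Proof:** The maximizer $\lambda^*$ in (5) satisfies $A\lambda^*\ge b$ and $D=\langle\lambda^*,b\rangle=\langle\lambda^*,A\lambda^*\rangle$. Choose a bounded $\lambda\ge0$ that depends on finitely many coordinates and has $\|\lambda-\lambda^*\|\le\eta$. Then $\|(b-A\lambda)_+\|\le C\eta$.

Set $\lambda_\mu=\lambda\circ\tau^\mu$ if this involves only coordinates in $\{1,\dots,M\}$, and $\lambda_\mu=0$ otherwise. Put $y_\mu=\lambda_\mu x_\mu$, $b_\mu=t-sx_\mu g_\mu$ and $e_\mu=(b_\mu-x_\mu(\Sigma y)_\mu)_+$. Use $(\lambda_\mu)$ in the maximum and $u=\Sigma y+xe$ in the minimum of (1). This gives
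$$2\sum_\mu\lambda_\mu b_\mu-y^T\Sigma y\ \le\ Q\ \le\ \big((y^T\Sigma y)^{1/2}+C|e|\big)^2.$$
After averaging over $g$, each of $\sum\lambda_\mu b_\mu$, $y^T\Sigma y$ and $|e|^2$ is, up to a negligible error, a sum as in Lemma 3.1.3. Outside a negligible set of $x$, these averages divided by $M$ are therefore within $o(1)$ of $\langle\lambda,b\rangle$, $\langle\lambda,A\lambda\rangle$ and $\|(b-A\lambda)_+\|^2$. Now take $\eta$ small. The last assertion follows because $E_gQ\le CM$ for all $x$. □

The next two lemmas serve Theorem 2.1. Fix $x\in\{-1,1\}^M$, let $M/N\to\alpha$, and put $n=N-1$. Let $X$ and $G$ be $M\times n$ matrices whose columns are independent copies of $xz$ and $xg$, respectively. Both kinds of column have covariance $\Sigma^x=(x_\mu x_\nu\Sigma_{\mu\nu})$ and satisfy parts 2 and 4 of Lemma 3.1.

By the usual net argument, a matrix with at most $n$ independent columns of either kind has norm at most $Cv\sqrt N$ with probability at least $1-e^{-v^2N}$, for every $v\ge1$. All estimates below are uniform in $x$.

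**Lemma 3.3** *Let $\ell$ be convex with bounded second and third derivatives, and put*
$$\Psi(X)=\min_w\Big\{\sum_\mu\ell((Xw)_\mu)+n|w|^2\Big\}.$$
*For every $\varepsilon>0$, both $\Psi(X)$ and $\Psi(G)$ are within $\varepsilon N$ of $E\Psi(G)$ outside a negligible event.*

**Proof:** We exchange the columns one at a time, using a leave-one-out expansion in the manner of [EK18]. Let $Y$ have $n-1$ columns of either kind, and let $\zeta$ be a further independent column. Let $w^*$ be the minimizer for $Y$, and put $a=\ell'(Yw^*)$ and $\Lambda=\mathrm{diag}\,\ell''(Yw^*)$. Comparison with $w=0$ gives $|w^*|\le C\|Y\|/\sqrt n$. So $|a|/\sqrt n$ has bounded moments of all orders.

Evaluate the objective for $(Y,\zeta)$ at $(w^*+v,s)$, and write $e=Yv+s\zeta$. Since $Y^Ta+2nw^*=0$, it equals
$$\Psi(Y)+s\,a\cdot\zeta+\tfrac12e^T\Lambda e+n|v|^2+ns^2+\omega(e),\tag{6}$$
where $|\omega(e)|\le C\sum|e_\mu|^3$ and $|\nabla\omega(e)|^2\le C\sum e_\mu^4$. By convexity $\frac12e^T\Lambda e+\omega(e)\ge0$, and therefore
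$$-(a\cdot\zeta)^2/(4n)\le\Psi(Y,\zeta)-\Psi(Y)\le0.\tag{7}$$

Without $\omega$, the minimum of (6) is attained at
$$e=s\Pi\zeta,\qquad s=-\frac{a\cdot\zeta}{2n+\zeta^TW\zeta},$$
where $\Pi=I-Y(2nI+Y^T\Lambda Y)^{-1}Y^T\Lambda$ and $W=\Lambda\Pi$. Here $0\le W\le\Lambda$ and $\|\Pi\|\prec1$. Since $\zeta$ is independent of $a$ and $\Pi$, Lemma 3.1.2 gives $s\prec n^{-1/2}$ and $\max_\mu|e_\mu|\prec n^{-1/2}$.

At this point, then, $\omega(e)\prec n^{-1/2}$, and the gradient of (6) in $(v,s)$ has norm $\prec1$. As (6) is $2n$-strongly convex,
$$\Psi(Y,\zeta)-\Psi(Y)+\frac{(a\cdot\zeta)^2}{2(2n+\zeta^TW\zeta)}\prec n^{-1/2}.$$
By (7), the left side has bounded moments. Together with Lemma 3.1.4 this gives
$$E[\Psi(Y,\zeta)-\Psi(Y)]=-E\,\frac{a^T\Sigma^xa}{2(2n+\mathrm{tr}\,W\Sigma^x)}+o(1)$$
for both kinds of $\zeta$. After $n$ exchanges, $E\Psi(X)=E\Psi(G)+o(N)$.

By (7), the martingale differences of $\Psi$ with respect to the columns are bounded in every $L^k$. Burkholder's inequality yields $\Psi-E\Psi\prec\sqrt N$. □

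**Lemma 3.4** *There is $c>0$ such that, outside a negligible event:*

1. *Every $\lambda$ with $X^T\lambda=0$ satisfies $|\lambda|_1\ge c\sqrt M|\lambda|$.*
2. *If $\alpha>1$, then $|Xw|_1\ge cM|w|$ for all $w$.*

**Proof:** For 1 we use the escape theorem [Ve18, Theorem 9.4.7]. It concerns a matrix with $n$ independent isotropic sub-Gaussian rows and a set of unit vectors of Gaussian width at most $c'\sqrt n$. It states that the kernel misses the set with probability at least $1-2e^{-c'n}$, where $c'>0$ depends only on the sub-Gaussian constant.

Apply it to $X^T(\Sigma^x)^{-1/2}$ and the unit vectors $(\Sigma^x)^{1/2}\lambda$ with $|\lambda|_1\le c\sqrt M|\lambda|$. Splitting the coordinates of $g$ at level $K$ bounds the width by
$$C\sqrt M\,\big(cK+(E(|g_1|-K)_+^2)^{1/2}\big).$$
This is small enough if first $K$ is large and then $c$ is small.

For 2 we split the sphere as in [LPRT05]. Given the earlier rows, the entries of row $\mu$ are independent signs with probabilities in $[p_0,1-p_0]$. For a unit vector $w$, the Paley–Zygmund inequality bounds the conditional mean of $e^{-|(Xw)_\mu|}$ by $e^{-2c_1}$ for some $c_1>0$. Hence $P(|Xw|_1\le c_1M)\le e^{-c_1M}$.

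Outside a negligible event, $w\mapsto|Xw|_1$ is $C_1M$-Lipschitz. The unit vectors with at most $\eta n$ nonzero entries have a $c_1/(4C_1)$-net with at most $e^{c_1M/2}$ points, if $\eta$ is small. For small $\eta$, a union bound thus gives $|Xw|_1\ge c_1M/2$ for all unit $w$ within distance $\eta$ of a vector with at most $\eta n$ nonzero entries.

For any other unit $w$, the entries of modulus at most $(\eta n)^{-1/2}$ have Euclidean norm at least $\eta$. By the Berry–Esseen theorem, the conditional probability of $|(Xw)_\mu|\le v$ is at most $C_\eta(v+n^{-1/2})$. So for fixed $\varepsilon$ and large $n$, the conditional mean of $e^{-|(Xw)_\mu|/\varepsilon}$ is at most $2C_\eta\varepsilon$, and
$$P(|Xw|_1\le2\varepsilon M)\le(2e^2C_\eta\varepsilon)^M.$$
These vectors have an $\varepsilon/C_1$-net with at most $(3C_1/\varepsilon)^n$ points. Since $\alpha>1$, the union bound succeeds for small $\varepsilon$. □

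The last two lemmas serve the bound on local rules. We shall perturb the law of the patterns at a random neuron and a random pattern. The perturbation cannot be detected, yet it cancels the average signal of every local rule.

For $(t,s)=(1,0)$ the maximizer in (5) is an even function of $\sigma$ alone, by uniqueness. Condition it on a large finite window and rescale. This gives an even $\lambda\ge0$, depending on finitely many spins, such that
$$\langle\lambda,1\rangle=\langle\lambda,A\lambda\rangle=:\kappa'$$
is as close to $\kappa$ as we wish.

Define $\lambda_\mu$ and $y=y(x)$ as in Lemma 3.2, but also set $\lambda_\mu=0$ outside a given deterministic set $\mathcal M$ of $M-o(M)$ indices. Then $y$ is odd in $x$, and $y$ and $\Sigma y$ have bounded entries. Outside a negligible set of $x$,
$$\sum_\mu\lambda_\mu=(\kappa'+o(1))M,\qquad y^T\Sigma y=(\kappa'+o(1))M.\tag{8}$$
Fix $\varepsilon>0$ and put
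$$\theta=\frac{1+\varepsilon}{\kappa'M},\qquad\varphi_{x,\nu}(z)=\theta x_\nu\big(z_\nu\,y\cdot z-(\Sigma y)_\nu\big).$$
This function has mean zero in $z$. Let $\psi_{x,\nu}$ be $\varphi_{x,\nu}1\{|\varphi_{x,\nu}|\le N^{-1/3}\}$ minus its mean. Then $|\psi|\le2N^{-1/3}$, and $E(\psi-\varphi)^2$ is negligible by Lemma 3.1.2. Define the probability densities
$$L_{i\nu}=\prod_{j\ne i}\big(1-\psi_{\xi_i,\nu}(\xi_j)\big),$$
and let $P_{i\nu}$ have density $L_{i\nu}$ with respect to $P$. Under $P_{i\nu}$ the history $\xi_i$ keeps its law, and given $\xi_i$ the other histories are independent.

**Lemma 3.5** *Let $M\ge\lfloor N/(\gamma\log N)\rfloor$ and $\beta=(1+\varepsilon)^2\gamma/(2\kappa')$.*

1. *If $\beta<1$, then $N^{-1}\sum_iL_{i\nu}\to1$ in $L^1$, uniformly in $\nu$.*
2. *If $\beta<2$, then $(NM)^{-1}\sum_{i,\nu}L_{i\nu}\to1$ in $L^1$.*

**Proof:** We use the truncated second moment method of sparse signal detection [IS03]. We have $NE\psi_{x,\nu}^2\le N\theta^2y^T\Sigma y$. This is always $O(\log N)$, and it is at most $(2\beta+o(1))\log N$ under (8). Conditional second moments of $L_{i\nu}$ are thus polynomially bounded, so negligible sets of $x$ can be ignored.

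For $0<t\le1$, Taylor expansion gives $EL_{i\nu}^{1+t}\le N^{t(1+t)\beta+o(1)}$. Taking $t$ small, we obtain for every $\beta'>\beta$
$$E\big[L_{i\nu};\ L_{i\nu}>N^{\beta'}\big]\to0.\tag{9}$$

By Lemma 3.1.4, with $y'=y(x')$,
$$|E\psi_{x,\nu}\psi_{x',\nu'}|\le\theta^2\big(|r(\nu-\nu')|\,|y^T\Sigma y'|+CR^2\big).\tag{10}$$
For independent $x,x'$, Lemma 3.1.3 and $Ey'=0$ give $y^T\Sigma y'\prec\sqrt N$. So (10) is $o(1/N)$ outside a negligible event. It is also $o(1/N)$ whenever $|\nu-\nu'|>R$.

Now condition on $\xi_i$ and $\xi_{i'}$, and bound the at most two factors that involve only these histories by $1+2N^{-1/3}$. It follows that $EL_{i\nu}L_{i'\nu'}\le1+o(1)$, unless $i=i'$ and $|\nu-\nu'|\le R$.

Let $Z$ be the average of $L_{i\nu}1\{L_{i\nu}\le N^{\beta'}\}$ over the $k$ indices in question, so that $k=N$ or $k=NM$. By (9), $EZ\to1$. Moreover
$$EZ^2\le1+o(1)+(2R+1)N^{\beta'}/k.$$
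Choose $\beta'<1$ or $\beta'<2$, respectively. Then $Z\to1$ in $L^2$, and (9) removes the truncation. □

Clipping will let us dispense with moment assumptions on the rule. Write $[v]_s=\max(-s,\min(v,s))$.

**Lemma 3.6** *For each $N$ let $Y_j$ be finitely many independent variables, and let $s=s_N>0$. Suppose that $\sum_jP(|Y_j|>s)\le1/2$ and $P(\sum_jY_j\le0)\to0$. Put $T=\sum_j[Y_j]_s$.*

1. *$ET\ge-o(1)\sqrt{\mathrm{Var}\,T}$.*
2. *If $\mathrm{Var}\,T\ge s^2/8$, then $ET\ge c\sqrt{\mathrm{Var}\,T}$ for large $N$, with an absolute constant $c>0$.*

**Proof:** Whenever $Y_j>s$, replace it by an independent copy conditioned to be at most $s$. The resulting variables satisfy $Y_j'\le[Y_j]_s$. Their joint law is that of $(Y_j)$ conditioned on an event of probability at least $1/2$. Hence
$$P(T\le0)\le2P\Big(\sum_j Y_j\le0\Big)\to0.$$
Part 1 now follows from Cantelli's inequality.

In part 2, the standardized variable $U=(T-ET)/\sqrt{\mathrm{Var}\,T}$ has $EU^4\le35$. So $EU_-=E|U|/2$ is bounded below, and Paley–Zygmund gives $P(U\le-c)\ge c$. Since $P(T\le0)\to0$, this forces the claim. □

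## 4 Proofs

**Proof of Theorem 2.1:** The rows of $J$ can be chosen separately. Fix a neuron $i$ and condition on $\xi_i=x$, where $x$ lies outside the negligible set of Lemma 3.2. A suitable row exists if and only if $Xw>0$ has a solution. We decide this outside a negligible event. A union bound over $i$ and the Borel–Cantelli lemma then give the theorem.

Gordon's inequality [Go88] states the following. Let $U,V$ be compact subsets of unit spheres, let $\phi$ be continuous, and let $G_0,g',g''$ be independent with standard Gaussian entries. Then
$$E\min_{u\in U}\max_{v\in V}\{u^TG_0v+\phi(u)\}\ge E\min_{u\in U}\max_{v\in V}\{g'\cdot u+g''\cdot v+\phi(u)\}.$$
The variable on the left is 1-Lipschitz in $G_0$, so it has Gaussian concentration.

Let $\mathcal T=\{\lambda\ge0:\lambda^T\Sigma^x\lambda=1\}$. By (1), $Q(x,b)=(\max_{\lambda\in\mathcal T}\lambda\cdot b)_+^2$. For a large constant $K$ put $q(v)=E(v+Z/K)_-^2$, with $Z$ standard normal. This function is admissible in Lemma 3.3, and $v_-^2\le q(v)\le v_-^2+K^{-2}$.

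*Part 1.* Choose $t>0$ with $\alpha D(t,1)<1$. Gordon's inequality gives
$$E\min_{\lambda\in\mathcal T}\big(|G^T\lambda|-t|\lambda|_1\big)\ge(1-o(1))\sqrt n-\big(E_gQ(x,t-xg)\big)^{1/2}\ge c\sqrt N.$$
So the minimum is positive with probability tending to one. By the minimax theorem there is then a $w$ with $|w|\le1$ and $Gw\ge t$.

For $\ell(v)=Kq(v-t)$ this means $\Psi(G)\le n+M/K$. By Lemma 3.3, outside a negligible event $\Psi(X)\le2n$, so some $w$ satisfies $|(t-Xw)_+|^2\le2n/K$.

Suppose that $Xw'>0$ has no solution. By Gordan's alternative there is a nonzero $\lambda\ge0$ with $X^T\lambda=0$. Then
$$0=\lambda\cdot Xw\ge t|\lambda|_1-|\lambda|\sqrt{2n/K}.$$
For large $K$ this contradicts Lemma 3.4.1.

*Part 2.* Here $\alpha>1$, since $\delta\le1$. The variable $\max_{\mathcal T}\lambda\cdot(-xg)$ has variance at most 1, so its mean is $(E_gQ(x,-xg))^{1/2}+O(1)$. Since $\alpha\delta>1$, Gordon's inequality yields
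$$E\min_{|w|=1}\max_{\lambda\in\mathcal T}(-\lambda\cdot Gw)\ge c\sqrt N.$$
Thus, with probability tending to one, $|(Gw)_-|\ge c\sqrt M|w|$ for all $w$. For $\ell(v)=Kq(v)-v$ we get
$$\Psi(G)\ge\min_{v\ge0}\,(Kc^2Mv^2-CMv)\ge-CM/K.$$
Now suppose that $Xw>0$ for a unit vector $w$. Lemma 3.4.2 gives
$$\Psi(X)\le\min_{v\ge0}\,(M/K-cMv+nv^2)\le M/K-c'M.$$
The constants do not depend on $K$. For large $K$, Lemma 3.3 shows that the last inequality holds only on a negligible event. □

**Proof of Theorem 2.2:** Multiplying coordinate $\mu$ by $(-1)^\mu$ exchanges $p$ and $1-p$ and preserves $\delta$. So assume $\rho>0$. Define
$$(Bh)_1=\sqrt{1-\rho^2}\,h_1,\qquad(Bh)_\mu=h_\mu-\rho h_{\mu-1}\quad(\mu\ge2).$$
Then $\Sigma^{-1}=B^TB/(1-\rho^2)$, the vector $\eta=Bg/\sqrt{1-\rho^2}$ is standard Gaussian, and
$$Q:=Q(x,-xg)=\min_{xh\ge0}|\eta-Bh|^2.\tag{11}$$

*Part 1.* Let $h$ be the minimizer. Then $Bh$ is the projection of $\eta$ onto a simplicial cone, and $v=\eta-Bh$ satisfies $Q=v\cdot\eta$. Gaussian integration by parts gives
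$$EQ=E\,\mathrm{div}\,v=E\,\#\{\mu:h_\mu=0\}.$$
Fix $2\le\mu\le M-2$, and let $\hat h$ be the minimizer with the constraint at $\mu$ removed. By convexity, $h_\mu=0$ if and only if $x_\mu\hat h_\mu\le0$. Also $\hat h_\mu\ne0$ almost surely, because for each set of active constraints it is a nonzero linear function of $\eta$. Therefore
$$P(h_\mu=0)=\tfrac12-\tfrac12\big[P(\hat h_\mu>0\mid x_\mu=1)-P(\hat h_\mu>0\mid x_\mu=-1)\big].\tag{12}$$

Run two copies $x^+\ge x^-$ of the chain in both directions from $x_\mu^\pm=\pm1$, using the monotone coupling. Let $h^\pm$ be the corresponding $\hat h$, for the same $\eta$.

The off-diagonal entries of $B^TB$ are nonpositive. So the objective $\mathcal E$ in (11) satisfies
$$\mathcal E(h^+\vee h^-)+\mathcal E(h^+\wedge h^-)\le\mathcal E(h^+)+\mathcal E(h^-).$$
The maximum is admissible for $x^+$, and the minimum is admissible for $x^-$. Uniqueness of the minimizers gives $h^+\ge h^-$. The bracket in (12) thus equals $P(h_\mu^-<0<h_\mu^+)$.

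With probability $\rho^3$ the two chains differ at $\mu-1$, $\mu+1$ and $\mu+2$. Put $Z=B^T\eta$. On this event the optimality conditions give
$$(1+\rho^2)h_\mu^\pm=Z_\mu+\rho(h_{\mu-1}^\pm+h_{\mu+1}^\pm),\qquad(1+\rho^2)h_{\mu+1}^+\ge Z_{\mu+1}+\rho h_\mu^+.$$
Suppose also that $-1<Z_\mu<0$ and $Z_{\mu+1}>1+2/\rho$. The first relation gives $h_\mu^-<0$ and $h_\mu^+>-1$. The second gives $h_{\mu+1}^+>1/\rho$. The first then gives $h_\mu^+>0$.

Hence the bracket in (12) is at least a positive constant independent of $\mu$ and $M$. This proves $\delta<1/2$.

*Part 2.* Put $f=1-p\to0$, so that $\rho=1-2f$ and $H(p)\sim f\log(1/f)$. Call $\mu\ge2$ a *flip* if $x_\mu\ne x_{\mu-1}$. The flips have density $f$. The gaps between them have independent geometric lengths $m$ with mean $1/f$. We describe each construction for consecutive flips $a<b=a+m$ with $x=1$ on $[a,b)$. For $x=-1$, all inequalities are reversed.

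We use classical facts on isotonic regression. Let $u$ be the projection of a standard Gaussian vector in $\mathbb R^m$ onto $\{u_1\le\dots\le u_m\}$. Its partial sums form the greatest convex minorant of the Gaussian random walk, and
$$E|u|^2=\mathcal H_m:=1+\tfrac12+\dots+\tfrac1m$$
([SA54], [ALMT14]). The projection onto $\{u_1\le\dots\le u_m\le0\}$ is $u\wedge0$, and by symmetry it has mean square norm $\mathcal H_m/2$. Finally, $u_1$ is the minimum of the running averages. So $Eu_1^2\le4$ by Doob's inequality, and likewise $Eu_m^2\le4$.

For the upper bound, let $u$ be the isotonic projection of $(\eta_{a+1},\dots,\eta_b)$. On $[a,b]$ set
$$h_\mu=\sum_{a<k\le\mu}(\eta_k-u_k).$$
Then $h\ge0$ there and $h_a=h_b=0$. Put $h=0$ before the first flip and after the last. These two end pieces contribute $o(M)$ to the expected cost.

The vector $h$ is admissible in (11). Within a gap, $(\eta-Bh)_\mu=u_\mu-2fh_{\mu-1}$ and $Eh_\mu^2\le Cm$. So a gap costs at most $(1+\varepsilon)\mathcal H_m+C_\varepsilon f^2m^2$ in expectation. Averaging over $m$ gives
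$$\delta\le f\big((1+\varepsilon)\log(1/f)+C_\varepsilon\big).$$

For the lower bound, note that
$$Q\ge2v\cdot\eta-|v|^2\qquad\text{whenever}\quad x(B^Tv)\le0.\tag{13}$$
If $v_1=0$ and $v_{M+1}:=0$, the condition reads $x_\mu(v_\mu-\rho v_{\mu+1})\le0$ for all $\mu$. Let $l=\min(\lfloor(m-1)/2\rfloor,\lfloor\varepsilon/f\rfloor)$, and define $v^\circ$ as follows.

* On $(a,a+l]$, let $u$ be the projection of $\eta$ onto the nondecreasing nonpositive sequences, and put $v_\mu^\circ=\rho^{a-\mu}u_\mu$.
* On $[b-l,b)$, let $u$ be the projection of $\eta$ onto the nondecreasing nonnegative sequences, and put $v_\mu^\circ=\rho^{b-\mu}u_\mu$.
* At sites not covered by such intervals, put $v^\circ=0$.

Let $v=v^\circ$ except at the flips, where
$$v_a=-x_a\big(|v_{a-1}^\circ|+|v_{a+1}^\circ|\big)/\rho.$$
Strictly inside a gap, $\rho^\mu v_\mu$ is monotone in the required direction. The choice of $v_a$ gives the conditions at $a-1$ and $a$. So (13) applies.

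Since $v_a$ does not involve $\eta_a$, a flip contributes $-Ev_a^2\ge-C$ to the expectation of (13). For small $f$, the powers of $\rho$ in $v^\circ$ lie in $[e^{-3\varepsilon},e^{3\varepsilon}]$.

Projections onto convex sets are monotone maps, so $Eu_\mu\eta_\mu=E\,\partial u_\mu/\partial\eta_\mu\ge0$. On each of the two intervals these numbers sum to $E|u|^2=\mathcal H_l/2$. So a gap contributes at least $(2e^{-3\varepsilon}-e^{6\varepsilon})\mathcal H_l$. As $E\mathcal H_l\sim\log(1/f)$, we obtain
$$\delta\ge\big(2e^{-3\varepsilon}-e^{6\varepsilon}-o(1)\big)f\log(1/f).$$
Letting $\varepsilon\to0$ in both bounds gives $\delta\sim H(p)$. □

**Proof of Theorem 2.3:** *Part 1.* Condition on $\xi_i=x$. Outside a negligible set, $Q(x,1)\le(\kappa+\varepsilon)M$. Then $S_i^\nu$ is a sum of $N-1$ independent copies of $x_\nu z_\nu\,u(x)^T\Sigma^{-1}z$.

This variable has mean $x_\nu u_\nu(x)\ge1$ and second moment $Q(x,1)$. By Lemma 3.1.2, its modulus exceeds $N^{2/3}$ only with negligible probability. Truncation and Bernstein's inequality give
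$$P(S_i^\nu\le0)\le N^{-\gamma/(2(\kappa+\varepsilon))+o(1)}.$$
Now sum over $i$, or over $i$ and $\nu$, with $\varepsilon$ small.

*Part 2.* Suppose that one of the two assertions fails, and pass to a subsequence along which the quantity in question tends to 1. In either case there are positive numbers $\eta_N\to0$ and a set $\mathcal M$ of $M-o(M)$ indices such that
$$P(\xi^\nu\text{ is not stable})\le\eta_N\qquad(\nu\in\mathcal M).$$
Construct $P_{i\nu}$ with this $\mathcal M$. Choose $\kappa'$ and $\varepsilon$ so that $\beta<2$ for the first assertion and $\beta<1$ for the second. The event $S_i^\nu\le0$ makes $\xi^\nu$ unstable. So the respective part of Lemma 3.5 gives
$$\frac1{NM}\sum_{i,\nu}P_{i\nu}(S_i^\nu\le0)\to0.\tag{14}$$

*Step 1: choice of a neuron.* For $\nu\in\mathcal M$, call $(i,\nu)$ bad if $P(S_i^\nu\le0\mid\xi_i)>\eta_N^{1/4}$. For fixed $\nu$ these events are independent in $i$. Let $Z$ count them, and put $m=EZ$. Then
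$$\eta_N^{1/4}m\le E[Z;\ \xi^\nu\text{ is not stable}]\le\big((m+m^2)\eta_N\big)^{1/2}.$$
It follows that $m\le2\eta_N^{1/2}$ for large $N$. Since $M=O(N)$, the expected total number of bad pairs is $o(N)$.

By this, (14) and Markov's inequality, we can fix a neuron $i$ and a history $x$ satisfying (8) such that, given $\xi_i=x$:

* (a) $P(S_i^\nu\le0)=o(1)$, uniformly over all $\nu\in\mathcal M$;
* (b) $P_{i\nu}(S_i^\nu\le0)=o(1)$, uniformly over all but $o(M)$ indices $\nu$.

From now on we condition on $\xi_i=x$.

*Step 2: the signal is at least of the order of the noise.* Write $F_j=F_{ij}(x,\cdot)$. Let $s\ge0$ be the least number with $\sum_{j\ne i}P(|F_j(z)|>s)\le1/4$. If $s$ were $0$, the whole row would vanish with probability at least $3/4$, contradicting (a). So $s>0$, and $\sum_jP(|F_j(z)|\ge s)\ge1/4$. Put
$$f_j=[F_j]_s,\qquad V=\sum_{j\ne i}Ef_j(z)^2\ge s^2/4,$$
$$T^\nu=\sum_{j\ne i}x_\nu\xi_j^\nu f_j(\xi_j),\qquad a_\nu=ET^\nu.$$
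By Cauchy–Schwarz, $|a_\nu|\le\sqrt{NV}$. Since $\Sigma\le CI$, we have $\sum_\nu(Ef_j(z)z_\nu)^2\le CEf_j(z)^2$. Hence $\mathrm{Var}\,T^\nu\ge V/2$ for all but $O(1)$ indices $\nu$. By (a) and Lemma 3.6.2,
$$a_\nu\ge c\sqrt V\quad\text{for all but $O(1)$ indices }\nu\in\mathcal M.\tag{15}$$
Let $\bar a=\sum_\mu\lambda_\mu a_\mu/\sum_\mu\lambda_\mu$. The exceptions in (15) contribute $O(\sqrt{NV}/M)=o(\sqrt V)$ to this average. Therefore $\bar a\ge c\sqrt V/2$.

*Step 3: the perturbation removes more than the average signal.* Under $P_{i\nu}$ each $\xi_j$, $j\ne i$, has density $1-\psi_{x,\nu}\le2$. So the hypothesis on $s$ in Lemma 3.6 still holds, and $T^\nu$ has variance at most $2V$. Replacing $\psi$ by $\varphi$ and using $(x_\nu z_\nu)^2=1$, we find
$$\begin{aligned}E_{i\nu}T^\nu&=a_\nu-\theta\sum_{j\ne i}E[f_j(z)\,y\cdot z]+\theta(\Sigma y)_\nu x_\nu a_\nu+o(\sqrt V)\\&=a_\nu-\theta\sum_\mu\lambda_\mu a_\mu+o(\sqrt V)\\&=a_\nu-(1+\varepsilon+o(1))\,\bar a.\end{aligned}$$
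By (b) and Lemma 3.6.1, $a_\nu\ge(1+\varepsilon/2)\bar a$ for all but $o(M)$ indices $\nu$.

Average with the bounded weights $\lambda_\nu$, using (15) for the remaining indices. The result is
$$\bar a\ge(1+\varepsilon/2-o(1))\,\bar a-o(\sqrt V).$$
This is impossible, since $\bar a\ge c\sqrt V/2>0$. □

**Remark 4.1** Theorem 2.1 of [L98], in the numbering of the preprint, asserts that Hebb's rule makes all Markov patterns stable with probability tending to one when
$$\gamma>32p(1-p)(p^2+(1-p)^2)=4(1-\rho^4).$$
For $p\ne1/2$ this contradicts Theorems 2.3 and 2.4. The convention $\mathrm{sgn}(0)=1$ used there makes no difference, since reversing all patterns preserves their law and the Hebbian $S_i^\nu$. The gap is in its display (21). An expectation is factorized over $j$ there, although all factors contain the same history $\xi_i$.

**Proof of Theorem 2.4:** *Part 1.* The sequence $d$ is summable by Lemma 3.1.1 and Wiener's lemma. Take $b=1$ in (5) and drop the constraint $\lambda\ge0$. The maximum is then attained only at
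$$A^{-1}1=\sigma_0\sum_kd(k)\sigma_k,$$
and its value is $\sum_kd(k)r(k)=1$. So $\kappa\le1$, with equality exactly when this function is almost surely nonnegative. By (A3) the source has full support, so the condition is $\sum_{k\ne0}|d(k)|\le d(0)$.

*Part 2.* Here $d(0)=(1+\rho^2)/(1-\rho^2)$, $d(\pm1)=-\rho/(1-\rho^2)$, and all other $d(k)$ vanish. So $\kappa=1$.

Rule (4) is (3) with $u(x)$ replaced by $x$. The proof of Theorem 2.3.1 used only $xu\ge1$ and $u^T\Sigma^{-1}u\le(\kappa+\varepsilon)M$. For $u=x$ the latter holds outside a negligible set, by Lemma 3.1.3.

*Part 3.* Integrals below are averages over the circle. Consider the Riesz product
$$\phi_k(t)=\prod_{l=1}^k(1+\cos q_lt),\qquad q_{l+1}\ge3q_l.$$
Since $\int\sqrt{1+\cos t}=2\sqrt2/\pi<0.95$, we may let the integers $q_l$ grow so fast that $\int\sqrt{\phi_k}\le0.95^k$.

Let $(Z_\mu)$ be the stationary Gaussian sequence with spectral density $\phi_k$. It has variance 1 and is finitely dependent. Its covariances $r_Z(j)\ge0$ satisfy $\sum_jr_Z(j)^m=(1+2^{1-m})^k$.

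Put $\eta=k^{-2}$, $k\ge2$. Let $\sigma_\mu$ be $\mathrm{sgn}\,Z_\mu$, reversed independently with probability $\eta^3$. This source satisfies (A1)–(A3).

The covariance of $\mathrm{sgn}\,Z$ is $\frac2\pi\arcsin r_Z=\sum_{m\text{ odd}}b_mr_Z^m$, where $b_m\ge cm^{-3/2}$. Each $r_Z^m$ is positive definite. For the odd $m\in\{k+2,k+3\}$ we have $\sum_{j\ne0}r_Z(j)^m\le e^{1/4}-1<1/2$. Keeping this term and the term $m=1$, we see that the spectral density $\phi$ of $\sigma$ satisfies
$$\phi\ge c(\phi_k+k^{-3/2}),$$
with $c$ independent of $k$.

Set $u_\mu=Z_\mu/\eta+\sigma_\mu(1-\sigma_\mu Z_\mu/\eta)_+$. Then $\sigma u\ge1$, and the second summand has mean square at most $C\eta$. The inverse of a compression of a positive operator is at most the compression of its inverse. So $\Sigma^{-1}$ is dominated by the Toeplitz matrix of $1/\phi$. Inserting $u$ into (1) gives
$$\kappa\le\frac2{\eta^2}\int\frac{\phi_k}\phi+Ck^{3/2}\eta\le Ck^{19/4}\,0.95^k+Ck^{-1/2},$$
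which tends to $0$ as $k\to\infty$. □

We close with the scope of these results. The entropy law of Theorem 2.2 belongs to the Markov source. By (2), a source with pairwise uncorrelated spins has $\delta=1/2$ and $\kappa=1$, whatever its entropy.

Our upper bounds apply in particular to symmetric weights. For local rules and the Markov source, (4) attains them. The unrestricted weights of Theorem 2.1, however, need not be symmetric, and we do not know whether symmetric weights reach the order $N/H(p)$. Nor have we treated storage behind energy barriers, the second notion of capacity in [L98].
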